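# When is a sampled trajectory safe to replay? Sharp bounds for unbalanced datasets in TD-SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning with linear features is stable on a trajectory that ends where it began. A sampled trajectory rarely does, and its last state alone can make TD and TD-SVRG diverge at every learning rate. We determine how likely this is when nothing is assumed about mixing or conditioning. Consider $N$ transitions, $d$ features and discount $\gamma$, and put $n=(1-\gamma)N$. Over all stationary chains, the worst-case probability of divergence is $1$ for every $N$. Over all stationary reversible chains it is of order $(\ln n)^{d-1}/\sqrt n$, up to constants that depend only on $d$. The trajectory length that makes replay safe for every reversible chain and every feature map is $e^{\Theta(d)}/(1-\gamma)$. Past this length, with high probability, TD-SVRG has the same learning rate and the same linear dependence on the condition number as on a balanced dataset.

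## 1 Introduction

Policy evaluation asks for the expected discounted reward of a fixed policy, and TD learning with linear features is its standard solver. Tsitsiklis and Van Roy (1997) proved convergence under on-policy sampling. Ollivier (2018) showed that for a reversible chain the mean TD update is a gradient step. Liu and Olshevsky (2021) showed that in general it is a gradient splitting. All three results rely on the first and second states of a transition having the same distribution.

In the finite sample setting, one trajectory is stored and replayed. Du et al. (2017) applied SVRG (Johnson and Zhang, 2013) to a saddle-point form of this problem. Prashanth et al. (2021) analysed plain TD under an eigenvalue assumption on the data. Mustafin, Olshevsky and Paschalidis (2024) proved that TD-SVRG matches the rate of convex SVRG when the dataset is *balanced*, meaning that the trajectory is closed. For other datasets they introduce a correction term.

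Existing guarantees for the empirical matrices of a sampled trajectory come from concentration (Lazaric et al., 2012; Tagorti and Scherrer, 2015; Tu and Recht, 2018). The length they require grows with the mixing time and with the ill-conditioning of the features. The difficulty can also be avoided by changing the problem. Lazaric et al. delete the last bootstrap target, and Mustafin et al. add resets to the environment. We study the dataset as sampled.

### 1.1 Motivation and Contribution

Let $\lambda_A$ be the smallest eigenvalue of the symmetric part of the empirical TD matrix $A$. The correction term of Mustafin et al. is $J=4\gamma^2/(N\lambda_A)$, and the resulting complexity is
$$O\Big(\Big(N+\frac1{\lambda_A}+\frac1{N\lambda_A^2}\Big)\log\frac1\epsilon\Big).$$
This leaves two issues. First, the bound needs $\lambda_A>0$, which does not follow from non-singularity of $A$. Second, the quadratic term dominates whenever $1/\lambda_A>N$, which is the regime where the condition number matters.

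We therefore ask whether some trajectory length makes a sampled dataset behave like a balanced one, *whatever the chain and the features*. Table 1 gives the answer.

**Table 1.** Worst case over all chains in the class and all feature maps, with $n=(1-\gamma)N$.

| Stationary chain | Probability of divergence | Safe length |
|---|---|---|
| Independent states (standard) | at most $d/n$ | $O(d/(1-\gamma))$ |
| Reversible (Theorems 5.1, 5.3) | $\Theta_d\big((\ln n)^{d-1}/\sqrt n\big)$ | $e^{\Theta(d)}/(1-\gamma)$ |
| General (Proposition 5.5) | $1$ | none |

Our contributions are the following.

- We bound the probability that a reversible trajectory fails to behave like a balanced one. To our knowledge, this is the first such bound that involves neither a mixing time nor any property of the features beyond their number.
- On the complementary event we remove $J$, so the complexity is linear in $1/\lambda_A$.
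- We construct reversible chains that match the bound, including the power of the logarithm and the dependence on $\gamma$. On these chains, replay diverges with constant probability after exponentially many samples.

## 2 Problem formulation

A fixed policy induces a Markov chain $s_0,s_1,\dots$, and $\gamma\in(0,1)$ is the discount factor. A feature map $\phi$ takes values in $\mathbb R^d$, and $\phi_t=\phi(s_t)$. The dataset consists of the transitions $(s_t,r_t,s_{t+1})$ for $0\le t<N$. Define
$$g_t(\theta)=(r_t+\gamma\phi_{t+1}^T\theta-\phi_t^T\theta)\phi_t,\qquad A=\frac1N\sum_{t<N}\phi_t(\phi_t-\gamma\phi_{t+1})^T .$$
The mean-path update is $\bar g(\theta)=\frac1N\sum_{t<N} g_t(\theta)=b-A\theta$, and $\lambda_A=\lambda_{\min}((A+A^T)/2)$. When $A$ is non-singular, put $\theta^*=A^{-1}b$ and $f(\theta)=(\theta-\theta^*)^TA(\theta-\theta^*)$.

**Assumption 2.1 (Stationarity).** The chain starts from a stationary distribution.

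**Assumption 2.2 (Bounded features).** $\|\phi(s)\|_2\le1$ for every state $s$.

Both assumptions hold throughout. The chain is *reversible* if $(s_0,s_1)$ and $(s_1,s_0)$ have the same law. Our upper bounds allow a general state space. Our lower bounds use finite, irreducible, aperiodic chains.

The central quantity is the leverage of the last state,
$$\ell=\sup_\theta\frac{(\phi_N^T\theta)^2}{\sum_{t=0}^N(\phi_t^T\theta)^2},$$
where $0/0=0$. We call the dataset **almost balanced** if $\ell\le1-\gamma$, and **divergent** if $A$ has a negative real eigenvalue.

## 3 TD-SVRG on a sampled dataset

Epoch $m$ of TD-SVRG starts at $\theta_0=\tilde\theta_{m-1}$. It makes $M$ updates
$$\theta_k=\theta_{k-1}+\alpha\big(g_{i_k}(\theta_{k-1})-g_{i_k}(\theta_0)+\bar g(\theta_0)\big)$$
with independent uniform indices $i_k$. It then draws $\tilde\theta_m$ uniformly from $\theta_0,\dots,\theta_{M-1}$. The next lemma explains our two definitions. Its expectations are conditional on the dataset.

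**Lemma 3.1.**

(a) An almost balanced dataset has $\lambda_A\ge0$. If $A$ is also non-singular, then $\lambda_A>0$, and TD-SVRG with $\alpha=1/8$ and $M=\lceil16/\lambda_A\rceil$ satisfies
$$\mathbb E f(\tilde\theta_m)\le(2/3)^mf(\tilde\theta_0).$$

(b) On a divergent dataset, $\|\mathbb E\tilde\theta_m\|$ grows exponentially for every $\alpha>0$, every $M\ge2$, and every starting point outside an affine hyperplane.

*Proof.* See Appendix A. ∎

In particular,
$$\text{divergent}\ \Longrightarrow\ \lambda_A<0\ \Longrightarrow\ \text{not almost balanced}.\tag{1}$$
We bound the probability of the last event from above and that of the first from below.

## 4 Outline of the Analysis

The leverages of the $N+1$ visited states sum to at most $d$. For independent states, exchangeability then gives $\mathbb E\ell\le d/(N+1)$, as in Forster and Warmuth (2002). Markov's inequality yields the first row of Table 1. In a Markov chain the last state is not exchangeable with the others, and this argument fails.

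Reversibility offers a substitute. Given the present state, the past and the future are independent copies of each other. So the squared probability of a one-sided event is at most the probability that it occurs on both sides. This device is familiar from reflection positivity and from the theory of intersections of random walks (Lawler, 1991). For one feature, it shows that a record lasting $N$ steps has probability $O(N^{-1/2})$, because two-sided records are far apart.

With several features, the direction that witnesses large leverage can differ between the two sides. We handle this by fixing an order of the features and expanding the leverage into products of scalar ratios, each at its own time scale. The two-sided version of every product obeys a deterministic counting bound.

For a finite set of times $I$, write $\|\theta\|_I^2=\sum_{t\in I}(\phi_t^T\theta)^2$.

**Lemma 4.1.** Let the chain be reversible, let $H\ge1$ and $K\ge0$ be integers, and set
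$$\rho=\sup_\theta\frac{\|\theta\|_{\{1,\dots,H\}}}{\|\theta\|_{\{1,\dots,2^KH\}}}.$$
Then
$$\mathbb E\rho\le2^{-K/2}\sum_{r=0}^{d-1}\binom Kr5^{r+1}.$$

*Proof.* See Appendix B. ∎

The binomial coefficients count choices of time scales, and the lower bound shows that they are needed. It uses a symmetric random walk on triangular matrices. Each additional feature confines some value function to a shorter final segment of the trajectory. The segment shrinks by a random factor with the arcsine law, so about $\log n$ features isolate the end of the trajectory.

## 5 Main results

We give the upper bound for reversible chains, then the matching lower bound, and finally the situation for general chains. Throughout, $n=(1-\gamma)N$.

### 5.1 Almost balance for reversible chains

**Theorem 5.1.** For every reversible chain, every feature map and $n\ge2$,
$$\mathbb P(\text{the dataset is not almost balanced})\le\varepsilon_d(n):=10\sqrt{\frac{2d}{n}}\;\sum_{r=0}^{d-1}\frac{(8\ln n)^r}{r!}.$$

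*Proof.* See Appendix C. ∎

Combining this with Lemma 3.1 removes the correction term.

**Corollary 5.2.** In the setting of Theorem 5.1, the following holds with probability at least $1-\varepsilon_d(n)$. If $A$ is non-singular, TD-SVRG with learning rate $1/8$ reduces $\mathbb Ef$ by a factor $\epsilon$ in
$$O\big((N+1/\lambda_A)\log(1/\epsilon)\big)$$
updates.

The trajectory may be much shorter than the mixing time, and $N\lambda_A$ may be arbitrarily small.

### 5.2 A matching lower bound

Let $B_1,\dots,B_d$ be independent arcsine variables, with density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$. Put $c=10^{-5}$.

**Theorem 5.3.** For every $d$, $\gamma$ and $N$ with $n\ge2$, there are a finite, irreducible, aperiodic, reversible chain and a feature map such that
$$\mathbb P(\text{the dataset is divergent})\ge\frac1{150}\,\mathbb P\big(B_1\cdots B_d\le c/n\big).$$
If $N\ge d$, the event on the left may also be required to include non-singularity of $A$.

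*Proof.* See Appendix D. ∎

Let $p(N,d,\gamma)$ be the supremum, over reversible chains and feature maps, of the probability of any one of the three events in (1).

**Corollary 5.4.**

(a) For $n\ge2$,
$$p(N,d,\gamma)=\Theta_d\Big(\frac{(\ln n)^{d-1}}{\sqrt n}\Big),$$
with constants independent of $N$ and $\gamma$.

(b) Fix $0<\delta<1/300$. Let $N_\delta$ be the least length such that $p(N,d,\gamma)\le\delta$ for all $N\ge N_\delta$. As $d\to\infty$, uniformly in $\gamma$,
$$N_\delta=\frac{e^{\Theta(d)}}{1-\gamma}.$$

*Proof.* The density of $-\ln B_j$ is at least $e^{-x/2}/\pi$ on $(0,\infty)$. Convolving $d$ copies gives, for $y<1$,
$$\mathbb P(B_1\cdots B_d\le y)\ge\Big(\frac2\pi\Big)^d\sqrt y\;\frac{(\frac12\ln(1/y))^{d-1}}{(d-1)!}.$$
Together with Theorems 5.1 and 5.3, this proves (a).

For (b), the inequality $\sum_{r<d}x^r/r!\le32^{d-1}e^{x/32}$ gives
$$\varepsilon_d(n)\le10\sqrt{2d}\;32^{d-1}n^{-1/4}.$$
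In the other direction, $\mathbb E[B_1\cdots B_d]=2^{-d}$. Markov's inequality and Theorem 5.3 give $p\ge1/300$ whenever $2\le n\le c\,2^{d-1}$. ∎

### 5.3 General chains

Without reversibility, no length is safe. A bound returns once the conditioning of the data is taken into account. Let $\Sigma=\frac1{N+1}\sum_{t=0}^N\phi_t\phi_t^T$.

**Proposition 5.5.**

(a) For every $N$ and $\gamma$, finite irreducible aperiodic chains with one feature can make the probability of a divergent dataset arbitrarily close to $1$.

(b) For every chain, every feature map and every $\mu>0$,
$$\mathbb P\big(\text{not almost balanced, and }\Sigma\succeq\mu I\big)\le\frac{2d}{n}\ln\Big(1+\frac1{d\mu}\Big).$$

*Proof.* See Appendix E. ∎

Part (b) is an application of the standard log-determinant argument (Lai and Wei, 1982). It also limits the scope of our lower bounds: for large $n$, the worst cases require extremely ill-conditioned data. Theorem 5.1 is the guarantee that remains when no bound on the conditioning is available.

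## 6 Conclusions

Reversibility alone makes a long sampled trajectory as good as a balanced one for TD-SVRG, with high probability. The worst-case failure probability is of order $(\ln n)^{d-1}/\sqrt n$, and the safe length is linear in the horizon and exponential in the number of features. We have not determined the base of the exponential, and our constants are not optimized.

## References

- S. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. ICML, 2017.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- E. Følner. On groups with full Banach mean value. *Math. Scand.*, 1955.
- J. Forster, M. K. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
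- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
- G. F. Lawler. *Intersections of Random Walks*. Birkhäuser, 1991.
- A. Lazaric, M. Ghavamzadeh, R. Munos. Finite-sample analysis of least-squares policy iteration. *JMLR*, 2012.
- R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.
- A. Mustafin, A. Olshevsky, I. Ch. Paschalidis. Closing the gap between SVRG and TD-SVRG with gradient splitting. *TMLR*, 2024.
- A. Naor, Y. Peres. Embeddings of discrete groups and the speed of random walks. *IMRN*, 2008.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- L. A. Prashanth, N. Korda, R. Munos. Concentration bounds for temporal difference learning with linear function approximation: the case of batch data and uniform sampling. *Machine Learning*, 2021.
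- M. Tagorti, B. Scherrer. On the rate of convergence and error bounds for LSTD(λ). ICML, 2015.
- J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- S. Tu, B. Recht. Least-squares temporal difference learning for the linear quadratic regulator. ICML, 2018.

## Appendix A. Proof of Lemma 3.1

**Part (a).** For $x\in\mathbb R^d$, put $V_t=\phi_t^Tx$ and $\delta_t=V_t-\gamma V_{t+1}$. Summing the identity $2V_t\delta_t=\delta_t^2+V_t^2-\gamma^2V_{t+1}^2$ gives
$$2N\,x^TAx=\sum_{t<N}\delta_t^2+(1-\gamma^2)\sum_{t=0}^NV_t^2+\gamma^2V_0^2-V_N^2 .$$
If $\ell\le1-\gamma$, it follows that
$$2N\,x^TAx\ge\sum_{t<N}\delta_t^2+\gamma(1-\gamma)\sum_{t=0}^NV_t^2.\tag{2}$$
Hence $\lambda_A\ge0$. If $x^TAx=0$, then every $V_t$ vanishes and $Ax=0$. So a non-singular $A$ has $\lambda_A>0$.

Let $w(\theta)=\frac1N\sum_{t<N}\|g_t(\theta)-g_t(\theta^*)\|^2$. Assumption 2.2 and (2) give $w\le2f$. Lemma 4.1 of Mustafin et al. (2024), which does not require balance, states that
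$$2\alpha M\,\mathbb Ef(\tilde\theta_m)-2\alpha^2M\,\mathbb Ew(\tilde\theta_m)\le\mathbb E\|\tilde\theta_{m-1}-\theta^*\|^2+2\alpha^2M\,\mathbb Ew(\tilde\theta_{m-1}).$$
Substitute $\alpha=1/8$, $w\le2f$ and $\|\theta-\theta^*\|^2\le f(\theta)/\lambda_A\le Mf(\theta)/16$. This gives
$$\tfrac{3M}{16}\,\mathbb Ef(\tilde\theta_m)\le\tfrac M8\,\mathbb Ef(\tilde\theta_{m-1}).$$

**Part (b).** Choose $u\ne0$ and $\mu>0$ with $u^TA=-\mu u^T$, and set $x(\theta)=u^T\theta+u^Tb/\mu$. The updates are unbiased, so $\mathbb Ex(\theta_k)=(1+\alpha\mu)\,\mathbb Ex(\theta_{k-1})$. Each epoch therefore multiplies $\mathbb Ex$ by $\frac1M\sum_{k<M}(1+\alpha\mu)^k>1$. ∎

## Appendix B. Proof of Lemma 4.1

Extend the stationary chain to all times $t\in\mathbb Z$. Fix $\eta>0$, and within this proof use the norms
$$\|\theta\|_I^2=\sum_{t\in I}\big((\phi_t^T\theta)^2+\eta\|\theta\|_2^2\big).$$
Let $\rho_\eta$ be the corresponding ratio. Since $\rho\le\liminf_{\eta\to0}\rho_\eta$, Fatou's lemma shows that it suffices to bound $\mathbb E\rho_\eta$.

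Let $F_j=\operatorname{span}(e_1,\dots,e_j)$, with $F_0=\{0\}$, and define
$$\sigma_j(I)=\min\{\|\theta\|_I:\theta\in e_j+F_{j-1}\}>0 .$$
The minimum of a sum is at least the sum of the minima. So for disjoint subsets $I_1,I_2,\dots$ of $I$,
$$\sigma_j(I)^2\ge\sum_a\sigma_j(I_a)^2.\tag{3}$$
We use the windows
$$I_t^+(k)=\{t+1,\dots,t+2^kH\},\qquad I_t^-(k)=\{t-2^kH,\dots,t-1\}.$$

**Step B.1 (Expansion over time scales).** In this step, $\|\cdot\|_k$ and $\sigma_j(k)$ refer to the window $I_0^+(k)$. For $k\ge0$, let
$$R_j(k)=\sup_{\theta\in F_j\setminus\{0\}}\frac{\|\theta\|_0}{\|\theta\|_k}\quad(j\ge1),\qquad R_0(k)=0 .$$
Set $R_j(-1)=1$ for all $j\ge0$. We claim that for $j\ge1$ and $k\ge0$,
$$R_j(k)\le\sum_{l=-1}^{k-1}R_{j-1}(l)\,\frac{\sigma_j(l+1)}{\sigma_j(k)}.\tag{4}$$

For $k=0$ both sides equal $1$, so let $k\ge1$. If $\theta\in F_{j-1}$, its ratio is at most $R_{j-1}(k-1)$, which is the last term of the sum.

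Otherwise, scale $\theta$ so that it lies in $e_j+F_{j-1}$. Let $\beta_l$ attain $\sigma_j(l)$ for $0\le l<k$, and put $\beta_k=\theta$. The difference $\beta_{l+1}-\beta_l$ lies in $F_{j-1}$, and $\beta_l$ is orthogonal to $F_{j-1}$ in the inner product of $\|\cdot\|_l$. Hence
$$\|\beta_{l+1}-\beta_l\|_l\le\|\beta_{l+1}\|_l\le\|\beta_{l+1}\|_{l+1}.$$
The triangle inequality now gives
$$\|\theta\|_0\le\sigma_j(0)+\sum_{l=0}^{k-2}R_{j-1}(l)\,\sigma_j(l+1)+R_{j-1}(k-1)\,\|\theta\|_k .$$
Dividing by $\|\theta\|_k\ge\sigma_j(k)$ proves (4).

Call $\mathbf k=(k_0,\dots,k_{r+1})$ a *pattern* if
$$K=k_0>k_1>\dots>k_{r+1}=-1\quad\text{and}\quad 0\le r\le d-1 .$$
There are $\binom Kr$ patterns for each $r$. For a pattern, define
$$\omega_i^\pm(t)=\frac{\sigma_{d-i}\big(I_t^\pm(k_{i+1}+1)\big)}{\sigma_{d-i}\big(I_t^\pm(k_i)\big)}\le1,\qquad W_t^\pm(\mathbf k)=\prod_{i=0}^r\omega_i^\pm(t).$$
Iterating (4) yields
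$$\rho_\eta=R_d(K)\le\sum_{\mathbf k}W_0^+(\mathbf k).\tag{5}$$

**Step B.2 (Counting at one scale).** Fix a pattern and an index $i$. The numerators of $\omega_i^\pm$ use short windows, of length $L=2^{k_{i+1}+1}H$. The denominators use long windows, of length $L'=2^{k_i}H$. Put $\omega_i=\omega_i^+\omega_i^-$.

Suppose that the integers $t_1<\dots<t_q$ have gaps greater than $2L$, and that $t_q-t_1<L'$. We show that
$$\sum_{a=1}^q\omega_i(t_a)\le\pi+1.\tag{6}$$

The last term is at most $1$. For $a<q$, let $x_a^\pm$ be the squared numerator of $\omega_i^\pm(t_a)$, and set
$$x_a=x_a^++x_a^-,\qquad X_a=\sum_{a'\le a}x_{a'},\qquad X=X_{q-1}.$$
All the short windows are disjoint. The long right window of $t_a$ contains its own short right window, and both short windows of every $t_{a'}$ with $a<a'<q$. By (3),
$$\omega_i^+(t_a)^2\le\frac{x_a^+}{x_a^++X-X_a}\le\frac{x_a}{X-X_{a-1}}.$$
Since $t_a-t_1<L'-2L$, the long left window of $t_a$ contains its own short left window and both short windows of all earlier points. In the same way, $\omega_i^-(t_a)^2\le x_a/X_a$. Therefore
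$$\omega_i(t_a)\le\frac{x_a}{\sqrt{X_a(X-X_{a-1})}}\le\int_{X_{a-1}}^{X_a}\frac{du}{\sqrt{u(X-u)}}.$$
These integrals sum to $\pi$, which proves (6).

**Step B.3 (Counting at all scales).** A *$k$-cell* is a real interval $[a2^kH,(a+1)2^kH)$ with $a\in\mathbb Z$ and $k\ge-1$. The *grid points* are the multiples of $H$.

Split a $k_i$-cell into $k_{i+1}$-cells, each of length $L/2$. In every subcell that contains grid points, choose one that maximizes $\omega_i$. The points chosen from every fifth subcell have gaps greater than $2L$. By (6), the maxima over all subcells sum to at most $5(\pi+1)<25$.

A $(-1)$-cell contains at most one grid point. Apply the preceding bound successively for $i=r,r-1,\dots,0$. On every trajectory, this gives
$$\sum_{t\in H\mathbb Z\,\cap\,[0,2^KH)}W_t^+(\mathbf k)\,W_t^-(\mathbf k)\le25^{r+1}.$$
The sum has $2^K$ terms, so stationarity gives $\mathbb E[W_0^+W_0^-]\le25^{r+1}2^{-K}$.

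**Step B.4 (Reflection).** Given $s_0$, the sequences $(s_1,s_2,\dots)$ and $(s_{-1},s_{-2},\dots)$ are independent by the Markov property. They have the same law by reversibility. The variables $W_0^+$ and $W_0^-$ are the same function of these two sequences. Thus
$$(\mathbb EW_0^+)^2\le\mathbb E\big[\mathbb E(W_0^+\mid s_0)^2\big]=\mathbb E[W_0^+W_0^-]\le25^{r+1}2^{-K}.$$
Taking square roots and summing over the patterns in (5) completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

Take $H=\lceil1/(1-\gamma)\rceil$ and $K=\lfloor\log_2(N/H)\rfloor$. Since $n\ge2$, we have $K\ge0$ and $n/4\le2^K\le n$. Let $I=\{1,\dots,2^KH\}$, and let $\rho$ be as in Lemma 4.1. For $1\le t\le H$, define
$$\ell_t=\sup_\theta\frac{(\phi_t^T\theta)^2}{\|\theta\|^2_{\{t,\dots,t+N\}}}.$$
By stationarity and reversibility, each $\ell_t$ has the law of $\ell$.

Suppose first that $\rho^2\le1/2$. The window $\{t,\dots,t+N\}$ contains $I\setminus\{1,\dots,H\}$, so the denominator is at least $\|\theta\|_I^2/2$. Choose an orthonormal basis $\theta_1,\dots,\theta_{d'}$ for $\|\cdot\|_I$ modulo its null space, where $d'\le d$. By Cauchy–Schwarz, $\ell_t\le2\sum_a(\phi_t^T\theta_a)^2$. Hence
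$$\sum_{t=1}^H\ell_t\le2\sum_a\|\theta_a\|^2_{\{1,\dots,H\}}\le2d\rho^2 .$$
Since $H(1-\gamma)\ge1$, the fraction of indices $t\le H$ with $\ell_t>1-\gamma$ is at most $2d\rho^2$. This bound on the fraction holds trivially when $\rho^2>1/2$.

Taking expectations,
$$\mathbb P(\ell>1-\gamma)\le\mathbb E\min(1,2d\rho^2)\le\sqrt{2d}\;\mathbb E\rho .$$
Now apply Lemma 4.1, using $2^{-K/2}\le2/\sqrt n$, $\binom Kr\le K^r/r!$ and $5K\le8\ln n$. ∎

## Appendix D. Proof of Theorem 5.3

We use two classical facts.

- *Sparre Andersen's theorem* (Feller, 1971, §XII.8). Consider a walk of $r$ steps with independent, identically distributed, symmetric, continuous increments. Its maximum occurs $k$ steps before the end with probability $\binom{2k}k\binom{2r-2k}{r-k}4^{-r}$. By the beta integral, this is the law $\mathrm{Bin}(r,B)$ with $B$ arcsine.
- *Solvable groups satisfy Følner's condition* (Følner, 1955). For every finite subset $S$ of a solvable group and every $\delta>0$, there is a finite nonempty subset $\Omega$ with $|g\Omega\setminus\Omega|\le\delta|\Omega|$ for all $g\in S$.

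Write $\Pi=\mathbb P(B_1\cdots B_d\le c/n)>0$.

**Step D.1 (A symmetric walk on triangular matrices).** Let $E$ be the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere. For a large parameter $\tau$ and $\xi\in\mathbb R^d$, let $D(\xi)$ be diagonal with entries
$$D(\xi)_{jj}=\exp\Big(\sum_{i\le j}\tau^i\xi_i\Big).$$
A *jump* is a random matrix
$$X=D(\xi')\exp(\pm E)\,D(\xi).$$
Here the sign is uniform, and the coordinates of $\xi$ and $\xi'$ are independent with a common symmetric law. For now, this law is standard Gaussian. Note that $X^{-1}$ has the same law as $X$.

Define $\kappa>0$ by $\cosh\kappa=1/\gamma$, and set
$$L_0=\max\Big\{1,\Big\lfloor\frac{10^{-4}}{1-\gamma}\Big\rfloor\Big\},\qquad p=\frac1{2L_0}.$$
Then $pN\le10^4n$ and $L_0\le N-1$.

The state $s_t$ is an invertible upper triangular matrix. At step $t$ we multiply it by $e^{\kappa\zeta_t}$, where $\zeta_t$ is a uniform sign. With probability $p$, we also multiply it on the left by a fresh jump. All choices are independent, and the law of a step is invariant under inversion.

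The features are $\phi(s)=s^Te_1$. They will be rescaled at the end. Write $a_t=e^{\kappa(\zeta_1+\dots+\zeta_t)}$.

**Step D.2 (The segment after the last jump).** Let the last jump occur at step $T=N-L$. Then
$$\mathbb P(1\le L\le L_0)=\sum_{l=1}^{L_0}p(1-p)^l\ge pL_0(1-pL_0)=\tfrac14 .$$
Condition on such a value of $L$, and put $S_k=\zeta_{T+1}+\dots+\zeta_{T+k}$. Since $\gamma\cosh\kappa=1$,
$$q:=\sum_{t=T}^{N-1}a_t(a_t-\gamma a_{t+1})=-a_T^2\,\gamma\sinh\kappa\;(S_L+\Delta),$$
where $\Delta=\sum_{k=0}^{L-1}(e^{2\kappa S_k}-1)\zeta_{T+k+1}$.

If $L=1$, then $\Delta=0$. If $L\ge2$, then $\gamma\ge1/2$ and $\kappa^2\le2(1/\gamma-1)\le4(1-\gamma)$. The terms of $\Delta$ are orthogonal, and $\mathbb Ee^{2\kappa S_k}\ge1$, so
$$\mathbb E\Delta^2\le\sum_{k<L}\big(\mathbb Ee^{4\kappa S_k}-1\big)\le L\big(e^{8\kappa^2L}-1\big)\le L\big(e^{0.0032}-1\big).$$
Hence $\mathbb P(|\Delta|\ge\sqrt L/2)\le1/32$. The Paley–Zygmund inequality, with $\mathbb ES_L^4\le3L^2$, and symmetry give $\mathbb P(S_L>\sqrt L/2)\ge3/32$. Therefore
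$$\mathbb P(q<0\mid L)\ge\tfrac1{16}.$$

**Step D.3 (Nested maxima).** Let the jumps be $X_1,\dots,X_\nu$, where $X_u$ is built from $\xi_u$ and $\xi_u'$. For $1\le u\le\nu$, define
$$Y_1(u)=\sum_{v\le u}(\xi_{v,1}+\xi'_{v,1}),\qquad Y_j(u)=\xi_{u,j}+\sum_{v<u}(\xi_{v,j}+\xi'_{v,j})\quad(j\ge2).$$
These are independent walks with symmetric continuous increments.

Put $u^*_{d+1}=1$. For $j=d,\dots,1$, let $u_j^*$ maximize $Y_j$ on $\{u^*_{j+1},\dots,\nu\}$. Let $\mathcal G$ be the event that all these maximizers are unique, $u_1^*=\nu$, and $Y_1(1)>0$. The last condition is independent of the others and has probability $1/2$.

Given $L$, the number $\nu-1$ has law $\mathrm{Bin}(N-L-1,p)$. By Sparre Andersen's theorem, $\nu-u_j^*$ is obtained from $\nu-u^*_{j+1}$ by binomial thinning with an independent arcsine parameter. So $\nu-u_1^*$ has law $\mathrm{Bin}(N-L-1,\,pB_1\cdots B_d)$, and
$$\mathbb P(\mathcal G\mid L)\ge\tfrac12\Big(1-\frac{pNc}{n}\Big)\Pi\ge0.45\,\Pi .$$
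Given $L$, the event $\mathcal G$ is independent of $q$. Thus the event
$$\mathcal E=\{1\le L\le L_0\}\cap\{q<0\}\cap\mathcal G$$
has probability at least $0.45\,\Pi/64>\Pi/150$.

The event $\mathcal E$ does not involve $\tau$, and it is open in the variables $\xi_u,\xi'_u$. By the portmanteau theorem, we may replace the Gaussian law with a finitely supported symmetric law and keep $\mathbb P(\mathcal E)>\Pi/150$. There are now finitely many possible sequences of steps.

**Step D.4 (Isolating the last segment).** Fix a sequence of steps in $\mathcal E$. Let $z(u)=(X_u\cdots X_1)_{1d}$ for $0\le u\le\nu$. The $(j-1,j)$ entry of $D(\xi)^{-1}ED(\xi)$ is $e^{\tau^j\xi_j}$. Moving the diagonal factors to the left and expanding the exponentials gives, for $u\ge1$,
$$z(u)=\sum_{1\le u_d\le\dots\le u_2\le u_1=u}c_{u_1,\dots,u_d}\,\exp\Big(\sum_{j=1}^d\tau^jY_j(u_j)\Big).$$
Each coefficient is a sign divided by a product of factorials, so it is nonzero and independent of $\tau$.

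Among all tuples $1\le u_d\le\dots\le u_1\le\nu$, the vector $(Y_d(u_d),\dots,Y_1(u_1))$ has a unique lexicographic maximum, at $(u_d^*,\dots,u_1^*)$. As $\tau\to\infty$, the corresponding term dominates every other term. It appears only in $z(\nu)$, because $u_1^*=\nu$. Hence $z(u)/z(\nu)\to0$ for $1\le u<\nu$.

The same limit holds for $u=0$. Indeed, $z(0)=0$ when $d\ge2$, while for $d=1$ we have $Y_1(\nu)\ge Y_1(1)>0$.

Take $\theta=s_0^{-1}e_d/z(\nu)$. Its value sequence $Z=(\phi_t^T\theta)_{t=0}^N$ equals $a_t$ for $t\ge T$, and tends to $0$ for $t<T$.

**Step D.5 (A negative determinant).** Let $\mathcal V\subset\mathbb R^{N+1}$ be the space of all value sequences $(\phi_t^T\theta)_{t=0}^N$. It does not depend on $s_0$. Define
$$\mathcal B(U,V)=\sum_{t<N}U_t(V_t-\gamma V_{t+1}),\qquad\text{so that}\quad|\mathcal B(U,V)|\le2\|U\|\,\|V\|.$$
On $\{T,\dots,N\}$, every element of $\mathcal V$ is a multiple of $(a_t)$. Hence $\mathcal V=\mathcal V_0\oplus\mathbb RZ$, where $\mathcal V_0$ consists of the sequences that vanish there. On $\mathcal V_0$ we have $\mathcal B(U,U)\ge(1-\gamma)\|U\|^2$. So the restriction of $\mathcal B$ to $\mathcal V_0$ has positive determinant.

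Let $U\in\mathcal V_0$ solve $\mathcal B(W,Z-U)=0$ for all $W\in\mathcal V_0$. Taking $W=U$ gives $\|U\|\le2\|Z\|/(1-\gamma)$, which stays bounded as $\tau\to\infty$. The determinant of $\mathcal B$ on $\mathcal V$ has the sign of the Schur complement
$$\mathcal B(Z,Z-U)=q+\mathcal B\big(Z\mathbf 1_{\{t<T\}},\,Z-U\big)\ \longrightarrow\ q<0 .$$
Fix $\tau$ so large that this is negative for all of the finitely many step sequences in $\mathcal E$.

The matrix $A$ preserves $\mathcal F=\operatorname{span}(\phi_0,\dots,\phi_N)$ and vanishes on $\mathcal F^\perp$. The map from $\theta$ to its value sequence is an isomorphism from $\mathcal F$ to $\mathcal V$, and it carries the form $N\theta^TA\theta'$ to $\mathcal B$. Hence $\det(A|_{\mathcal F})<0$. So on $\mathcal E$, for every initial state, $A$ has a negative eigenvalue of odd algebraic multiplicity.

**Step D.6 (A finite stationary chain).** We restrict the walk to a Følner set, a standard device in the study of Markov type (see Naor and Peres, 2008).

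The finitely many possible steps generate a group of upper triangular matrices, which is solvable. Take a Følner set $\Omega$ with parameter $\delta$, and reject every move that leaves $\Omega$. The resulting transition matrix is symmetric, and under the uniform law a move is rejected with probability at most $\delta$. Some communicating class also has this property. Restrict the chain to that class, and add a holding probability $\delta$.

This chain is finite, irreducible, aperiodic and reversible. Started from its uniform stationary law, it agrees with the unrestricted walk for $N$ steps with probability at least $1-2N\delta$. For small $\delta$, the dataset is therefore divergent with probability greater than $\Pi/150$. Multiplying all features by a positive constant enforces Assumption 2.2.

Finally, suppose that $N\ge d$. Attach to the state a fresh uniform label from a large finite set at each step. This preserves the properties of the chain, and it makes $s_0,\dots,s_N$ distinct with probability arbitrarily close to $1$.

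For a trajectory of distinct states, $\det A$ is a nonzero polynomial in the features. To see this, take $\phi_N=0$ and let the other features span $\mathbb R^d$, so that (2) makes $A$ positive definite. A small generic perturbation of the features therefore makes all of these finitely many matrices non-singular. The characteristic polynomial changes sign at a negative eigenvalue of odd multiplicity, so a negative eigenvalue survives the perturbation. Rescaling once more completes the proof. ∎

## Appendix E. Proof of Proposition 5.5

**Part (a).** On the cycle $\{1,\dots,m\}$, move forward with probability $1-\delta$ and stay otherwise. Let $\phi(i)=(2/\gamma)^{i-m}$. With probability at least $1-N/m-N\delta$, the stationary trajectory neither stays nor wraps around. In that case $\gamma\phi_{t+1}=2\phi_t$ for all $t<N$, and
$$A=-\frac1N\sum_{t<N}\phi_t^2<0 .$$
Now let $m\to\infty$ and $\delta\to0$.

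**Part (b).** Let $G_t=(N+1)\mu I+\sum_{u=0}^t\phi_u\phi_u^T$ and $x_t=\phi_t^TG_t^{-1}\phi_t$. Since $\det G_{t-1}=(1-x_t)\det G_t$,
$$\sum_{t=0}^Nx_t\le\ln\frac{\det G_N}{\det G_{-1}}\le d\ln\Big(1+\frac1{d\mu}\Big).$$
The second inequality is the arithmetic–geometric mean inequality for the eigenvalues of $G_N$.

Deleting the earliest states can only increase $x_N$. By stationarity, $\mathbb Ex_N\le\mathbb Ex_t$ for all $t\le N$. Hence
$$\mathbb Ex_N\le\frac d{N+1}\ln\Big(1+\frac1{d\mu}\Big).$$
If $\Sigma\succeq\mu I$, then $G_N\preceq2(N+1)\Sigma$, so $x_N\ge\ell/2$. Markov's inequality at the level $(1-\gamma)/2$ gives the claim. ∎
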